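# Dynamic Assortment Optimization with Bounded Random Coefficients: Two Slots Remove the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dynamic assortment optimization over $T$ periods, with $N$ products whose $d$-dimensional features are bounded and change adversarially. Each customer follows a logit model with her own unobserved coefficient vector. These vectors are drawn from an arbitrary unknown distribution on a ball of known radius $B$. We ask whether the regret can be independent of $N$ and polynomial in $d$, as it is when all customers share one vector. The answer depends on the assortment capacity $K$.

For every fixed $K\ge2$ and $B$, we give a polynomial-time policy with regret $O(dT^{1-c})$, where $c=c(B,K)>0$. If there are at most $L$ customer classes, with no separation condition, a second and computationally inefficient policy has regret $O((dL)^{O(1)}T^{2/3+\gamma})$ for every fixed $\gamma>0$. For $K=1$ neither guarantee is possible: for every $m$ and all large $d$, $m+2$ classes can force linear regret for $d^m$ periods. We also show that the exponent $2/3$ is optimal among $N$-free bounds polynomial in $d$ and $L$ when $B>\log K$, and that $c$ must vanish as $B$ grows.

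**Keywords:** dynamic assortment optimization, mixed logit, contextual information, bandit learning, quadrature.

## 1 Introduction

Product features allow a retailer to learn about a large catalog without displaying all of it. Chen, Wang and Zhou (2020) made this precise for the multinomial logit (MNL) model in which product $j$ has mean utility $v_{tj}^\top\theta_0$ at time $t$. Their regret is $\tilde O(d\sqrt T)$ and does not involve the number of products.

In that model every customer has the same coefficient $\theta_0$. Empirical demand models usually allow tastes to differ in ways the seller cannot observe. The standard formulation is the *random-coefficient*, or *mixed*, logit (McFadden and Train, 2000), with mean utilities
$$u_{tj}=v_{tj}^\top\theta_t,\qquad \theta_t\sim\mu .$$
Each customer makes a single choice, so $\theta_t$ cannot be estimated. The unknown is now a distribution $\mu$ on $\mathbb R^d$.

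Two generic approaches are available. One expands the choice probabilities in polynomials and runs a linear bandit on the moments of $\mu$. Accuracy $\varepsilon$ then calls for $d^{\Theta(\log(1/\varepsilon))}$ moments when $d$ is large. The other treats each assortment as an arm, and pays a power of $N$. We show that both costs can be avoided if and only if the seller may display at least two products.

Our first contribution is a polynomial-time policy for arbitrary boundedly supported $\mu$. For fixed $K\ge2$ and a fixed support radius, its average regret falls below $\varepsilon$ after $\mathrm{poly}(d,1/\varepsilon)$ customers, whatever the catalog size (Theorem 1). The features need not be random, and $\mu$ need not be identifiable.

The policy rests on the fact that the no-purchase probabilities of two-product assortments are the entries of a positive semidefinite kernel. Using this kernel, data on a few test products can *certify* that an untested product acts like a signed combination of them in every assortment.

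Our second contribution concerns latent class models with at most $L$ classes. We obtain regret polynomial in $d$ and $L$ and of order $T^{2/3+\gamma}$, with no condition on class separation or class weights (Theorem 2).

Our third contribution is a set of lower bounds (Theorem 3). With one slot, no bound polynomial in $d$ and independent of $N$ has an exponent of $T$ below one. With more slots and $B>\log K$, the exponent $2/3$ cannot be lowered. For arbitrary $\mu$, the exponent must approach one as the support grows.

These results determine which polynomial guarantees are possible. Our constant $c$ is very small and our powers of $d$ in Theorem 2 are large, so we do not present the policies as practical.

### 1.1 Related work

For the MNL model, Agrawal et al. (2019) treat the case without features. Chen, Wang and Zhou (2020) and Lee and Oh (2024) treat linear utilities. Zhang and Luo (2024) allow general utility classes, with regret polynomial in $N$. None of these models has unobserved heterogeneity.

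Kallus and Udell (2020) study heterogeneous customers whose types are observed. Chen, Chen, Jing and Liu (2025) study linear bandits with latent groups. Chen, Han and Wang (2021) prove an $\Omega_K(\sqrt{N^KT})$ lower bound, for large $T$, when there are no features and utilities vary between customers. Identification and offline estimation of a nonparametric $\mu$ are studied by Fox et al. (2012) and Jagabathula et al. (2020). We know of no earlier regret bound for nonparametric $\mu$ that is both polynomial in $d$ and free of $N$.

Several of our tools are borrowed. Kernel learning of logistic-type functions through polynomial approximation is due to Shalev-Shwartz et al. (2011). Combining online regression with exploration on a small set of actions follows Foster and Rakhlin (2020) and Zhu et al. (2022). Our weights form a kernel quadrature rule (Bach, 2017), and our certificate is in the spirit of the flat extension theorem of Curto and Fialkow (1996).

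The lower bounds use hidden optimal actions (Dong et al., 2021), moment matching in a hidden direction (Diakonikolas et al., 2017), and informative but costly actions (Hao et al., 2020).

### 1.2 Notations and paper organization

We write $\sigma(u)=e^u/(1+e^u)$, $\otimes$ for the tensor product, and $\circ$ for the entrywise product. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $B$, $K$ and, where present, $\gamma$. They may change from line to line.

Section 2 gives the model. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds. Four technical lemmas are proved in the appendix.

## 2 The problem setup

At each time $t=1,\dots,T$, where $T\ge3$, the seller observes features $v_{tj}\in\mathbb R^d$ and revenues $r_{tj}\in[0,1]$ for $j\in[N]$. These may depend arbitrarily on the past. The seller offers $S_t\subseteq[N]$ with $|S_t|\le K$ and observes a choice in $S_t\cup\{0\}$. With $v_{t0}=0$, the choice probabilities are
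$$p_t(j\mid S)=\int\frac{\exp(v_{tj}^\top\theta)}{1+\sum_{i\in S}\exp(v_{ti}^\top\theta)}\,\mu(d\theta).\tag{1}$$
Let $R_t(S)=\sum_{j\in S}r_{tj}p_t(j\mid S)$. The regret against a seller who knows $\mu$ is
$$\mathrm{Regret}=\mathbb E\sum_{t=1}^T\Big[\max_{|S|\le K}R_t(S)-R_t(S_t)\Big].$$
Our only standing assumption is the following.

**(A1)** $\|v_{tj}\|_2\le1$ for all $t,j$, and $\mu$ is supported on $\{\|\theta\|_2\le B\}$ for a known $B>0$.

When the period is fixed we drop $t$, and write $u_b=v_b^\top\theta$ and $X_b=e^{u_b}$ for an item $b$.

## 3 A certified quadrature policy and its regret

The policy maintains forecasts $\hat p_t(j\mid S)$ by kernel regression (Appendix A.4). It relies on them only inside a small set of items, the *nodes*, and extrapolates to all other items. The constants $k$, $p$ and $C_1$ below depend only on $B$ and are fixed in the proof.

Given a node set $H$, let $\hat G$ be the $H\times H$ matrix with diagonal entries $2$ and off-diagonal entries $\hat p(0\mid\{b,b'\})$. For an item $a\notin H$, define
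$$\kappa_a(b,b')=\sum_{i=1}^k\langle v_b-v_a,\,v_{b'}-v_a\rangle^i,\qquad M_a=\hat G\circ\kappa_a+I .$$

**Definition 1.** Item $a$ has a *$\tau$-certificate* on $H\neq\emptyset$ if $M_a$ is positive definite and the minimizer $\alpha$ of $\alpha^\top M_a\alpha$ subject to $\sum_b\alpha_b=1$ satisfies $\alpha^\top M_a\alpha\le\tau^2$. We call $\alpha$ its weights.

The weights are proportional to $M_a^{-1}\mathbf 1$. A certificate uses the feature vector of $a$, but no forecast involving $a$.

For $\varepsilon\in(0,1]$, let $n(\tau)=\lceil C_1d^{2k}\tau^{-p}\rceil$ and define recursively, for $i=1,\dots,K$,
$$\tau_i=\Big(\frac{\varepsilon}{d^k\,n_1\cdots n_{i-1}}\Big)^2,\qquad n_i=n(\tau_i).$$

> **Algorithm 1: the certified quadrature policy.** The inputs are an accuracy $\varepsilon$ and an exploration probability $\rho$. In each period:
>
> 1. *Select nodes.* For each $i\le K$, start from $H^i=\emptyset$. While $|H^i|<n_i$ and some item outside $H^i$ has no $\tau_i$-certificate on $H^i$, add that item. Put $H_t=\bigcup_iH^i$.
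> 2. *Extrapolate.* Write each assortment as a list $(a_1,\dots,a_q)$ and process positions $i=1,\dots,q$ in order. If $a_i\in H^i$, keep it. Otherwise replace $a_i$ by the formal combination $\sum_{b\in H^i}\alpha_b\,b$ given by its certificate, expand linearly, and discard lists with a repeated item. The result is a signed combination of lists of nodes. Estimate each position's purchase probability by the same combination of forecasts.
> 3. *Optimize.* Let $\hat S_t$ maximize the estimated revenue, using the revenues of the original items. If a required certificate is missing, choose $\hat S_t$ arbitrarily.
> 4. *Offer.* With probability $\rho$, offer a uniformly random subset of $H_t$ of size at most $K$, and update the forecaster with the outcome. Otherwise offer $\hat S_t$.

### 3.1 Regret analysis

**Theorem 1.** *Fix $K\ge2$ and $B>0$. There are $C,c>0$, depending only on $K$ and $B$, such that under (A1), Algorithm 1 with $\rho=\varepsilon$ equal to a suitable power of $T$ satisfies*
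$$\mathrm{Regret}\le C\,d\,T^{1-c}$$
*for all $N$, $d$ and $\mu$. It uses $\mathrm{poly}(N^K,d,T)$ arithmetic operations.*

### 3.2 Proof of Theorem 1

The proof has four steps. We represent items as vectors in a Hilbert space, show that few nodes are needed, show that certificates are valid, and bound the cost of inaccurate forecasts.

Call the forecast *$\eta$-accurate on $H$* if $|\hat p(j\mid S)-p(j\mid S)|\le\eta$ for all $S\subseteq H$ with $|S|\le K$ and all $j\in S\cup\{0\}$. In this section $\eta=\varepsilon/(2n_1\cdots n_K)$.

#### 3.2.1 Two-item assortments reveal a Gram matrix

For $l\ge0$ let $y_l(u)=(1-\sigma(u))\sigma(u)^l$. Summing a geometric series gives
$$\sum_{l\ge0}y_l(u)\,y_l(u')=\frac1{1+e^u+e^{u'}}.$$
Let $\mathcal E=L^2(\mu;\ell_2)$, and let $Y_b\in\mathcal E$ be the function $\theta\mapsto(y_l(u_b))_{l\ge0}$. Then $\|Y_b\|\le1$, and the Gram matrix $G(b,b')=\langle Y_b,Y_{b'}\rangle$ satisfies
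$$G(b,b')=p(0\mid\{b,b'\})\qquad\text{for }b\ne b'.\tag{2}$$
This identity is where $K\ge2$ enters. The diagonal of $G$ is not observable.

The vectors $Y_b$ lie near a subspace whose dimension does not depend on $d$.

**Lemma 1.** *There is $p_0=p_0(B)$ such that, for every $\xi\in(0,1]$, some subspace of $\mathcal E$ of dimension at most $C\xi^{-p_0}$ is within distance $\xi$ of every $Y_b$. If $\mu$ has at most $L$ atoms, dimension $CL\log(2/\xi)$ suffices.*

For vectors $\Psi_b$ in a Hilbert space, define
$$\mathrm{res}(a\mid H)^2=\min_{\alpha\in\mathbb R^H}\Big\{\Big\|\Psi_a-\sum_{b\in H}\alpha_b\Psi_b\Big\|^2+\|\alpha\|_2^2\Big\}.$$
We use the following form of the elliptical potential lemma.

**Lemma 2.** *Let $\tau\le1$. Suppose $\Psi_1,\dots,\Psi_n$ have norm at most $\Lambda$ and lie within $\tau/2$ of a subspace of dimension $D$. If $\mathrm{res}(i\mid\{1,\dots,i-1\})>\tau$ for every $i$, then $n\le4D\tau^{-2}\log(1+n\Lambda^2)$.*

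#### 3.2.2 Few nodes are needed

Set $p=2p_0+4$. It is important that $p$ does not depend on $k$.

**Lemma 3.** *For any fixed $k$, if $C_1$ is large enough and the forecast is $\eta$-accurate on $H_t$, then for each $i$ every item outside $H^i$ has a $\tau_i$-certificate on $H^i$.*

*Proof.* Write $\tau=\tau_i$, and let $H$ be any set that occurs while $H^i$ is built. Define
$$Q_a(\alpha)=\alpha^\top(G\circ\kappa_a)\alpha=\sum_{j=1}^k\Big\|\sum_{b\in H}\alpha_b\,Y_b\otimes(v_b-v_a)^{\otimes j}\Big\|^2 .$$
The diagonal entries of $\hat G-G$ lie in $[1,2]$. By (2), its off-diagonal part has operator norm at most $\eta|H|\le1/2$. Hence $0\preceq\hat G-G\preceq3I$. Since $\kappa_a\succeq0$ has bounded diagonal, the Schur product theorem gives
$$Q_a(\alpha)+\|\alpha\|_2^2\le\alpha^\top M_a\alpha\le Q_a(\alpha)+C\|\alpha\|_2^2.\tag{3}$$

Take $\Psi_b=(1,Y_b)\otimes(1,v_b)^{\otimes k}$. Suppose $\mathrm{res}(a\mid H)\le\tau'\le1/2$, with minimizer $\alpha$. Then $\|\alpha\|_2\le\tau'$, and the constant coordinate gives $|\sum_b\alpha_b-1|\le\tau'$.

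For $1\le j\le k$, the vector $Y_b\otimes(v_b-v_a)^{\otimes j}$ is the image of $\Psi_b$ under a linear map of bounded norm that sends $\Psi_a$ to zero. Therefore $Q_a(\alpha)\le C\tau'^2$. After normalizing $\alpha$ to have sum one, (3) shows that $a$ has a $\tau$-certificate if $\tau'=c\tau$ with $c$ small.

So every added item has residual greater than $c\tau$. Apply Lemma 2, with the subspace from Lemma 1 at $\xi$ a small multiple of $\tau$, extended by the constant coordinate and tensored with $(\mathbb R^{d+1})^{\otimes k}$. This gives
$$|H|\le Cd^k\tau^{-p_0-2}\log(1+C|H|)\le Cd^k\tau^{-p_0-2}\sqrt{|H|}.$$
Thus $|H|<n(\tau)$ for large $C_1$, and the loop can only end with all remaining items certified. $\square$

#### 3.2.3 Certificates are valid

For $z\ge1$ let $f_z(X)=z/(z+X)$, and let $f_\infty=1$. For a mixing distribution $\nu$, define
$$\mathrm{err}_\nu(a,\alpha)=\Big|1-\sum_b\alpha_b\Big|+\mathbb E_{\theta\sim\nu}\,\sup_{z\ge1}\Big|f_z(X_a)-\sum_b\alpha_bf_z(X_b)\Big|.$$
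Fix $\theta$ and a list containing $a$, and let $z$ be one plus the sum of $X_j$ over the other positions. The position of $a$ is chosen with probability $1-f_z(X_a)$. Any other option $j$ is chosen with probability $(X_j/z)f_z(X_a)$, where $X_j/z\le1$. Extending (1) to lists with repeated items, we obtain the following rule.

**Replacement rule.** *In any list, replacing $a$ by $\sum_b\alpha_b\,b$ changes each choice probability under $\nu$ by at most $\mathrm{err}_\nu(a,\alpha)$.*

A certificate says that $\sum_b\alpha_b(u_b-u_a)\,u_b^i\,y_l(u_b)$ is small for typical $\theta$. We will express $f_z(X_b)-f_z(X_a)$ through these functions. The difficulty is that approximation errors are multiplied by $\|\alpha\|_1$, which may be a large power of $1/\tau$. We therefore need approximations whose coefficients grow as an arbitrarily small power of the accuracy. This is the purpose of the degree $k$.

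**Lemma 4.** *For every $\gamma\in(0,1]$ there are $k$ and $C$, depending only on $B$ and $\gamma$, with the following property. For all $s\in[0,1]$, $z\in[1,\infty]$ and $\xi\in(0,1]$, there are finitely many real numbers $\beta_{il}$, with $0\le i<k$ and $l\geq 0$, such that*
$$\sum_{i,l}|\beta_{il}|\le C\xi^{-\gamma},\qquad\sup_{|u|\le B}\Big|e^{su}f_z(e^u)-\sum_{i,l}\beta_{il}\,u^iy_l(u)\Big|\le\xi .$$

In Algorithm 1 we use the $k$ given by Lemma 4 for $\gamma=1/p$.

**Lemma 5.** *If the forecast is $\eta$-accurate on $H_t$, the weights of a $\tau_i$-certificate on $H^i$ satisfy $\|\alpha\|_2\le\tau_i$ and $\mathrm{err}_\mu(a,\alpha)\le Cd^k\sqrt{\tau_i}$.*

*Proof.* Write $\tau=\tau_i$ and $n=n_i$. By (3), $\|\alpha\|_2\le\tau$ and $Q_a(\alpha)\le\tau^2$. Define
$$\delta(\theta)^2=\sum_{j=1}^k\sum_{l\ge0}\Big(\sum_b\alpha_b(u_b-u_a)^jy_l(u_b)\Big)^2 .$$
For each $\theta$, contract the $j$-th tensor in $Q_a$ with $\theta^{\otimes j}$. This gives $\mathbb E_\mu\delta^2\le CQ_a(\alpha)$, so $\mathbb E_\mu\delta\le C\tau$.

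For $X=e^u$ we have $X-X_a=(u-u_a)\int_0^1X^sX_a^{1-s}\,ds$. Hence
$$f_z(X_a)-f_z(X)=\int_0^1\frac{X_a^{1-s}}{z+X_a}\,(u-u_a)\,e^{su}f_z(e^u)\,ds,$$
and the fraction is at most one. Set $X=X_b$, multiply by $\alpha_b$, sum over $b$ using $\sum_b\alpha_b=1$, and apply Lemma 4.

For $0\le j<k$, the polynomial $(u-u_a)u^j$ is a combination of $(u-u_a),\dots,(u-u_a)^k$ with bounded coefficients. Thus, uniformly in $z$,
$$\Big|f_z(X_a)-\sum_b\alpha_bf_z(X_b)\Big|\le C\big(\xi^{-1/p}\,\delta(\theta)+\xi\|\alpha\|_1\big).$$
Take $\xi=n^{-1/2}$ and use $\|\alpha\|_1\le\sqrt n\,\tau$. The expectation is at most $C\tau n^{1/(2p)}\le Cd^k\sqrt\tau$. $\square$

#### 3.2.4 From forecasts to regret

Suppose the forecast is $\eta$-accurate on $H_t$. By Lemma 3, all required certificates exist.

Before position $i$ is processed in Step 2, the coefficients of the combination have absolute sum at most $n_1\cdots n_{i-1}$. For each list, the replacement costs at most $Cd^k\sqrt{\tau_i}$ by Lemma 5. Discarding repeats costs at most $K\|\alpha\|_\infty\le K\tau_i$. By the choice of $\tau_i$, the total error at position $i$ is at most $C\varepsilon$.

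Substituting forecasts at the end adds at most $\eta\,n_1\cdots n_K\le\varepsilon$. Every revenue is therefore estimated within $C\varepsilon$, and $\hat S_t$ is $C\varepsilon$-optimal.

Let $e_t$ be the largest forecast error over assortments contained in $H_t$, and let
$$\mathrm{Err}=\mathbb E\sum_{t\text{ exploring}}\ \sum_{j\in S_t\cup\{0\}}\big(\hat p_t(j\mid S_t)-p_t(j\mid S_t)\big)^2 .$$
If $|H_t|\le\bar n$ always, each such assortment is explored with probability at least $\rho(\bar n+1)^{-K}$. Hence
$$\mathbb E\sum_{t=1}^Te_t^2\le(\bar n+1)^K\,\mathrm{Err}/\rho.\tag{4}$$

**Lemma 6.** *There is a polynomial-time forecaster with $\mathrm{Err}\le CT^{1-c_0}$ under (A1), where $c_0=c_0(B,K)>0$.*

A period that does not explore has regret at most $C\varepsilon+e_t^2/\eta^2$. Since $K$ is fixed, both $\bar n=\sum_in_i$ and $1/\eta$ are at most $(Cd/\varepsilon)^C$. With $\rho=\varepsilon$, (4) and Lemma 6 give
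$$\mathrm{Regret}\le C\varepsilon T+C(d/\varepsilon)^{C_2}T^{1-c_0}$$
for some $C_2\ge1$.

Choose $\varepsilon=T^{-c_1}$ with $c_1=c_0/(C_2+1)$. The regret is then at most $Z=Cd^{C_2}T^{1-c_1}$. It is also at most $T$, and
$$\min\{Z,T\}\le Z^{1/C_2}T^{1-1/C_2}\le Cd\,T^{1-c_1/C_2}.$$
Each period solves polynomially many linear systems of size at most $N$ and enumerates lists of length at most $K$. This proves Theorem 1. $\square$

## 4 Latent class models

We now add a second assumption.

**(A2)** $\mu$ has at most $L$ atoms, for a known $L$.

**Theorem 2.** *Fix $K\ge2$, $B>0$ and $\gamma\in(0,1]$. Under (A1) and (A2), there is a policy with*
$$\mathrm{Regret}\le C\,(dL)^C\,T^{2/3+\gamma},$$
*where $C$ depends only on $K$, $B$ and $\gamma$.*

The policy searches over models and is not computationally efficient. Its analysis needs two new arguments. First, the unobserved diagonal of $G$ must be handled with a number of nodes polylogarithmic in $T$. Second, an error $\eta$ in a Gram matrix controls distances only to order $\sqrt\eta$. We recover nearly linear dependence on $\eta$ by a Newton correction.

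### 4.1 The policy

A *model* is a distribution satisfying (A1) and (A2). Discretizing atoms and weights gives a net of $\exp(CdL\log T)$ models that approximates all choice probabilities within $1/T$.

We forecast by the exponentially weighted average over this net, with squared Euclidean loss on the simplex. This loss is $\frac14$-exp-concave, so the cumulative excess loss over any net element is at most $4\log|\text{net}|$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Hence $\mathrm{Err}\le CdL\log T$.

Let $n\le C(dL\log T)^C$ be the integer specified below. We may assume $n\le T$, since otherwise the theorem is trivial. For each $\eta\in\{1,\frac12,\dots,2^{-\lceil\log_2T\rceil}\}$, put
$$\varepsilon_\eta=C_3\,n^{K+7}\eta^{1-\gamma}$$
with $C_3$ large. Let $\mathcal M_\eta(H)$ be the set of models under which the current forecast is $\eta$-accurate on $H$.

Build a set $H_\eta$, starting from the empty set. While $|H_\eta|\le n-K$ and two models in $\mathcal M_\eta(H_\eta)$ differ by more than $\varepsilon_\eta$ in a choice probability of some assortment $A$, add the items of $A$. Each step enlarges $H_\eta$, because $\varepsilon_\eta\ge2\eta$.

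Let $H_t=\bigcup_\eta H_\eta$. Choose a model $\hat\mu_t$ whose largest discrepancy from the forecast on $H_t$ is minimal, and let $\hat S_t$ be optimal for $\hat\mu_t$. Then follow Step 4 of Algorithm 1 with $\rho=T^{-1/3}$.

**Lemma 7.** *If $\mu\in\mathcal M_\eta(H_\eta)$ for the final set $H_\eta$, then any two models in $\mathcal M_\eta(H_\eta)$ agree within $\varepsilon_\eta$ on all choice probabilities.*

*Proof of Theorem 2.* Let $\eta$ be the smallest grid value with $\eta\ge e_t$, so that $\eta\le2e_t+1/T$. Both $\mu$ and $\hat\mu_t$ belong to $\mathcal M_\eta(H_\eta)$. By Lemma 7, $\hat S_t$ loses at most
$$2K\varepsilon_\eta\le Cn^{K+7}T^\gamma(e_t+1/T).$$
Apply Cauchy–Schwarz and (4) with $\bar n=Cn\log T$. This gives
$$\mathrm{Regret}\le\rho T+C(dL\log T)^C\,T^\gamma\sqrt{T/\rho}.$$
Running the policy with $\gamma/2$ absorbs the logarithms. $\square$

### 4.2 Proof of Lemma 7

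#### 4.2.1 Blocks of nodes

In this proof, $Y_b$ and $G$ refer to the true $\mu$, and $k$ is given by Lemma 4 for the present $\gamma$. Let
$$\Psi_b=T^{C_4}\,(1,Y_b)^{\otimes4}\otimes(1,v_b)^{\otimes4k},$$
where $C_4$ is a large constant. A set $J$ *covers* an item $a$ if $\mathrm{res}(a\mid J)\le1$.

Truncating the index $l$ shows that the Gram matrix of any model is entrywise within $1/(2T)\le\eta$ of a matrix of rank at most $D_0=\lceil CL\log T\rceil$.

For the analysis only, maintain $2D_0+K$ disjoint *blocks* inside the current set $H$, all initially empty. We will prove the following claim.

**Claim.** *If every block covers every item of $A\setminus H$, then every $\mu'\in\mathcal M_\eta(H)$ agrees with $\mu$ on $A$ within $\varepsilon_\eta/2$.*

Given the claim, each added assortment contains a new item that some block does not cover. Put that item in that block. By Lemmas 1 and 2, no block ever has more than $n'=\lceil C(dL\log T)^C\rceil$ items.

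So there are at most $(2D_0+K)n'$ steps. With $n=K((2D_0+K)n'+1)$, the size limit never stops the loop, and Lemma 7 follows. It remains to prove the claim.

#### 4.2.2 Recovering the diagonal

Let $G'$ be the Gram matrix of $\mu'$ on $H$. By (2), the off-diagonal entries of $G'-G$ are at most $2\eta$ in absolute value. Thus the diagonal part of $G'-G$ is within $4n\eta$, in operator norm, of a matrix of rank at most $2D_0$. At most $2D_0$ of its entries can therefore exceed $4n\eta$ in absolute value.

At least $K$ blocks avoid those entries. Call them *good*. On a good block $J$,
$$\|G'_J-G_J\|_{\rm op}\le6n\eta.\tag{5}$$

#### 4.2.3 A quadratic error bound

Let a good block $J$ cover $a$ with minimizer $\alpha$, so that $\|\alpha\|_1\le n$. We show that
$$\mathrm{err}_\nu(a,\alpha)\le Cn^7\eta^{1-\gamma}\qquad\text{for }\nu\in\{\mu,\mu'\}.\tag{6}$$

Fix $\theta$ and $z$. Regard $u$ and $X$ as functions of the item. Let $\mathbf y_l=(y_l(u_b))_{b\in J}$, and define for every item $x$ the ridge fit
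$$\hat y_l(x)=G(x,J)(G_J+\eta I)^{-1}\mathbf y_l .$$
This is a linear functional of $Y_x$ with norm at most $\sqrt{n/\eta}\le2T$.

Its residual on $J$ is $\Pi\mathbf y_l$, where $\Pi=\eta(G_J+\eta I)^{-1}$. Put $\delta(\theta)^2=\sum_l\|\Pi\mathbf y_l\|_2^2$. Its expectation is $\mathrm{tr}(\Pi^2G_J)$ under $\mu$ and $\mathrm{tr}(\Pi^2G'_J)$ under $\mu'$. By (5),
$$\mathbb E_\nu\delta^2\le7n^2\eta.\tag{7}$$

Apply Lemma 4 with $\xi=\sqrt\eta$, and replace each $y_l$ by $\hat y_l$. We obtain functions $g_s$, for $s\in[0,1]$, and $\phi$ such that on $J$,
$$|g_s-e^{su}|\le\delta_1,\qquad|\phi-f_z(X)|\le\delta_1,\qquad\text{where }\delta_1=C\eta^{-\gamma/2}(\delta+\sqrt\eta).$$
We take $g_s$ piecewise constant in $s$ on a grid of mesh at most $\xi$. Define
$$h_s=1+u\int_0^sg_{s'}\,ds',\qquad\Delta_s=g_s-h_s,\qquad\tilde X=h_1-u\int_0^1h_{1-s}\Delta_s\,ds,$$
$$\omega=1-\phi\,(1+\tilde X/z),\qquad\tilde f=\phi\,(1+\omega).$$

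Each of these functions, and the constant $1$, has degree at most $4$ in the $\hat y_l$ and at most $4k$ in $u$. Each is thus a linear functional of $T^{-C_4}\Psi_x$, with norm at most $CT^C$ for a constant independent of $C_4$. For large $C_4$, coverage implies that every such function $F$ satisfies
$$\Big|F(a)-\sum_{b\in J}\alpha_bF(b)\Big|\le\eta,\qquad\text{and so}\qquad|F(a)|\le n\max_J|F|+\eta.\tag{8}$$

Suppose first that $n^2\delta_1\le c$ for a small constant $c$. On $J$ we have $|\Delta_s|\le C\delta_1$, so (8) gives $|\Delta_s|\le Cn\delta_1$ on $J\cup\{a\}$. Since $\partial_sh_s=uh_s+u\Delta_s$ and $h_0=1$,
$$h_s=e^{su}+u\int_0^se^{(s-s')u}\Delta_{s'}\,ds' .$$
Hence $|h_s-e^{su}|\le Cn\delta_1$ on $J\cup\{a\}$, and on the same set
$$|\tilde X-X|=\Big|u\int_0^1\big(e^{(1-s)u}-h_{1-s}\big)\Delta_s\,ds\Big|\le Cn^2\delta_1^2 .$$

It follows that $|\omega|\le C\delta_1$ on $J$. By (8), $|\omega|\le Cn\delta_1$ at $a$ as well. The identity
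$$\tilde f=\frac{1-\omega^2}{1+\tilde X/z}$$
now gives $|\tilde f-f_z(X)|\le Cn^2\delta_1^2$ on $J\cup\{a\}$. Applying (8) to $\tilde f$ yields
$$\Big|f_z(X_a)-\sum_b\alpha_bf_z(X_b)\Big|\le Cn^5\delta_1^2 .$$

If instead $n^2\delta_1>c$, the same bound holds because the left side is at most $1+n$. The right side does not depend on $z$. Taking expectations with (7), and applying (8) to the constant $1$, proves (6).

#### 4.2.4 Completing the claim

Assign to the items of $A\setminus H$ distinct good blocks that do not meet $A\cap H$. This is possible because there are at least $K$ good blocks.

Replace these items one at a time, using their weights. By the replacement rule and (6), the total error under either $\mu$ or $\mu'$ is at most $Cn^{K+7}\eta^{1-\gamma}$.

The resulting lists consist of distinct items of $H$, and their coefficients have absolute sum at most $n^K$. On each list the two models agree within $2\eta$. The claim follows for large $C_3$. $\square$

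## 5 Lower bounds

**Theorem 3.** *For every policy the following statements hold, on instances that satisfy (A1) and whose features and revenues do not change over time.*

*(a) Let $K=1$, $B>0$ and $m\ge1$. For all $d\ge d_0$ and $T\le d^m$, some instance with at most $m+2$ classes has $\mathrm{Regret}\ge cT$.*

*(b) Let $K\ge2$, $B>\log K$ and $m\ge1$. For all $d\ge d_0$ and $T\le d^m$, some instance with at most $m+2$ classes has $\mathrm{Regret}\ge cT^{2/3}$.*

*(c) Let $K\ge1$ and $B\ge\max\{1,2\log K\}$. For all large $T$, some instance with $d\le C_K\log T$ has $\mathrm{Regret}\ge T^{1-C_K/B}$.*

*Here $c>0$ and $d_0$ depend only on $K$, $B$ and $m$, and $C_K$ depends only on $K$.*

Take $T=d^m$ with $m$ large and let $d\to\infty$. A bound of the form $C(dL)^CT^\beta$ then requires $\beta\ge1$ when $K=1$. It requires $\beta\ge2/3$ when $K\ge2$ and $B>\log K$. These conclusions do not exclude smaller exponents at the price of a superpolynomial factor in $d$ and $L$.

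### 5.1 Proof of Theorem 3

#### 5.1.1 A catalog with one free slot

There are $K-1$ *anchors*, with feature vector zero and revenue $1$. All other items are *candidates*, with revenue $r=K/(K+1)$. Let $A_b$ consist of all anchors and the candidate $b$. Call these assortments *standard*.

Suppose every candidate has utility $\log K$. Each $A_b$ then earns
$$R^*=\frac{K-1}K+\frac1{2K(K+1)}.$$
For an assortment with $i$ anchors and $j$ candidates, $R-R^*$ has the sign of $i(1-R^*)+jK(r-R^*)-R^*$. Since $1-R^*>K(r-R^*)>0$, this expression is uniquely maximized at $(i,j)=(K-1,1)$. Every nonstandard assortment therefore loses at least a constant $\Delta_K>0$.

Now suppose candidate $b$ has random utility $\log K+W$. From $A_b$ it is bought with probability $\mathbb E\sigma(W)$, and the other $K$ options share the remaining probability equally. Hence
$$R(A_b)=R^*+\frac{\mathbb E\sigma(W)-1/2}{K(K+1)}.\tag{9}$$

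#### 5.1.2 Parts (a) and (b)

Choose $\psi\in(0,\pi/2)$ and $s_*>0$ such that $(\log K/\cos\psi)^2+(s_*/\sin\psi)^2\le B^2$. Fix $0<s_0<\dots<s_m\le s_*$, and put
$$\lambda_i=\frac{(-1)^m}{s_i\prod_{i'\ne i}(s_i^2-s_{i'}^2)}.$$
We have $\sigma(y)-\frac12=\sum_{j\ge1}2y/(y^2+\pi_j^2)$, where $\pi_j=(2j-1)\pi$. Taking a divided difference in $s^2$ gives
$$\sum_i\lambda_i\big(\sigma(s_ix)-\tfrac12\big)=\sum_{j\ge1}\frac{2x^{2m+1}}{\prod_i(s_i^2x^2+\pi_j^2)}.$$
Let $s$ equal $\mathrm{sign}(\lambda_i)s_i$ with probability proportional to $|\lambda_i|$. Because $\sigma-\frac12$ is odd, the function $g(x)=\mathbb E\sigma(sx)-\frac12$ is a positive multiple of this sum. So $g(1)>0$ and $|g(x)|\le C|x|^{2m+1}$.

For $d\ge d_0$, random sign vectors provide $4T$ unit vectors $w_b\in\mathbb R^{d-1}$ with pairwise inner products at most $d^{-1/4}$ in absolute value. Candidate $b$ has feature vector $(\cos\psi,\,w_b\sin\psi)$.

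Let $\mu_0$ be the point mass at $(\log K/\cos\psi,\,0)$. Let $\mu_a$ equal $\mu_0$ with probability $1-\epsilon$, and otherwise the law of $(\log K/\cos\psi,\,s\,w_a/\sin\psi)$. It has at most $m+2$ atoms. If $\epsilon\le\Delta_K$, then by (9), $A_a$ beats every other assortment under $\mu_a$ by at least $c\epsilon$.

Under $\mu_0$, some $A_a$ is offered at most $1/4$ times in expectation. Fix that $a$, and let $T'$ count the nonstandard offers that contain a candidate.

All choice probabilities are bounded below by a constant. The one-period Kullback–Leibler divergence is therefore at most $C\epsilon^2$ for any assortment. It is at most $C\epsilon^2d^{-m}$ for $A_b$ with $b\ne a$, and zero if no candidate is offered. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le C\epsilon^2(1+\mathbb E_0T').$$

If $K=1$, then $T'=0$, and we take $\epsilon$ to be a small constant. If $K\ge2$, either $\mathbb E_0T'\ge T^{2/3}$, in which case $\mu_0$ already has regret at least $\Delta_KT^{2/3}$, or we take $\epsilon=cT^{-1/3}$.

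With these choices, Pinsker's inequality bounds the total variation distance by $1/4$. Under $\mu_a$, the policy therefore never offers $A_a$ with probability at least $1/2$. Its regret is at least $c\epsilon T/2$. $\square$

#### 5.1.3 Part (c)

Let $q$ be the smallest odd integer with $q\ge4K^2\log(2KT)$. By Hoeffding's inequality, there are $2KT$ strings in $[2K]^q$ any two of which agree in fewer than $q/K$ places. Identify string $b$ with a set $I_b\subseteq[q]\times[2K]$ of size $q$. No $I_a$ is covered by $K$ of the other sets.

Take $d=2Kq+1$, and set
$$v_b=\frac1{\sqrt2}\Big(1,\frac{\mathbf 1_{I_b}}{\sqrt q}\Big),\qquad\theta=\Big(\sqrt2\log K,\ \frac{B\,\zeta}{2\sqrt{2Kq}}\Big),\qquad\zeta\in\{\pm1\}^{2Kq}.$$
Then (A1) holds, and $u_b=\log K+h\sum_{i\in I_b}\zeta_i$ with $h=B/(4q\sqrt K)$.

Under $\mu_0$, let $\zeta$ be uniform. Under $\mu_a$, condition on the value of $\prod_{i\in I_a}\zeta_i$. An assortment without $a$ misses a coordinate of $I_a$, so it has the same choice law under $\mu_0$ and $\mu_a$.

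Use $\sigma(y)-\frac12=\int_0^\infty\sin(xy)/\sinh(\pi x)\,dx$. For the appropriate value of the parity, the purchase probability of $a$ in $A_a$ exceeds $1/2$ by
$$\int_0^\infty\frac{\sin^q(hx)}{\sinh(\pi x)}\,dx\ \ge\ \frac12\int_0^{\pi/h}\frac{\sin^q(hx)}{\sinh(\pi x)}\,dx\ \ge\ \frac{e^{-\pi^2/h}}q .$$
Here $h\le1$ for large $T$. The first inequality pairs consecutive half-periods, over which the denominator at least doubles. The second uses $\int_0^\pi\sin^qx\,dx\ge2/(q+1)$.

The other standard assortments earn exactly $R^*$, by symmetry. The signs are pairwise independent under $\mu_a$, so $u_b-\log K$ has mean zero and variance $h^2q\to0$. For large $T$, nonstandard assortments therefore earn less than $R^*$.

At most $KT$ candidates are ever displayed. Hence some $a$ is never displayed with probability at least $1/2$ under $\mu_0$, and the same holds under $\mu_a$. By (9), the regret is at least
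$$\frac{T\,e^{-\pi^2/h}}{2qK(K+1)}\ge T^{1-C_K/B}$$
for large $T$. $\square$

## 6 Conclusion and future directions

For bounded coefficients and a fixed capacity, arbitrary unobserved heterogeneity can be handled at a cost polynomial in the feature dimension and independent of the catalog size. This holds exactly when at least two products can be displayed. For latent class models with $B>\log K$, the infimal exponent of $T$ compatible with polynomial dependence on $d$ and $L$ is $1$ for one slot and $2/3$ for more.

Three questions remain open. The first is the optimal exponent for arbitrary $\mu$, where Theorems 1 and 3(c) leave a large quantitative gap. The second is how the exponents must depend on $K$. The third is whether the rate in Theorem 2 can be attained in polynomial time.

## Appendix A. Proofs of technical lemmas

We use the following standard approximation fact. Let $F$ be a Hilbert-space-valued function of $q$ variables, holomorphic and bounded by $2$ where all $|\mathrm{Im}\,u_i|<1$. For every $\xi\in(0,1]$, there is a polynomial in $u/B$ that:

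- is within $\xi$ of $F$ on $[-B,B]^q$;
- has degree at most $C\log(2/\xi)$;
- has coefficients whose norms sum to at most $C\xi^{-C}$.

Here $C$ depends only on $B$ and $q$. To obtain it, truncate the Chebyshev series in each variable. Its coefficients decay geometrically (Trefethen, 2013, Theorem 8.1), and the degree-$m$ Chebyshev polynomial has absolute coefficient sum at most $3^m$.

### A.1 Proof of Lemma 1

For $|\mathrm{Im}\,u|<1$ we have $\sum_l|y_l(u)|^2=1/(1+2\,\mathrm{Re}\,e^u)\le1$. Approximate $(y_l(u))_l$ within $\xi/2$ by a polynomial $\sum_{j\le m}c_j(u/B)^j$ as above, with $c_j\in\ell_2$.

Consider the linear map from $\bigoplus_{j\le m}(\mathbb R^d)^{\otimes j}$ to $\mathcal E$ given by
$$(x_j)_j\ \longmapsto\ \Big[\theta\mapsto\sum_jc_j\big\langle x_j,(\theta/B)^{\otimes j}\big\rangle\Big].$$
Its squared Hilbert–Schmidt norm is at most $\sum_j\|c_j\|^2\le C\xi^{-C}$. It sends $(v_b^{\otimes j})_j$, which has norm at most $\sqrt{m+1}$, to within $\xi/2$ of $Y_b$.

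Keep the left singular vectors whose singular values exceed $\xi/(2\sqrt{m+1})$. There are at most $C\xi^{-p_0}$ of them for some $p_0(B)$, and their span is within $\xi$ of every $Y_b$.

If $\mu$ has at most $L$ atoms, use $y_l(u)\le\sigma(B)^l$ and keep the coordinates $l\le C\log(2/\xi)$ at each atom. $\square$

### A.2 Proof of Lemma 2

Let $V_i=I+\sum_{j\le i}\Psi_j\Psi_j^\top$. The $i$-th squared residual equals $\Psi_i^\top V_{i-1}^{-1}\Psi_i$. The determinant lemma gives
$$\log\det V_n\ge n\log(1+\tau^2)\ge n\tau^2/2 .$$
Apply Fischer's inequality to the subspace and its orthogonal complement, bounding the second log-determinant by a trace. This gives
$$\log\det V_n\le D\log(1+n\Lambda^2)+n\tau^2/4 .$$
Comparing the two bounds proves the lemma. $\square$

### A.3 Proof of Lemma 4

Put $w_*=\sigma(B)$ and $\varrho=w_*^{\gamma/4}$. Choose $k$ so large that
$$2^k\ge\frac1{1-\varrho}\qquad\text{and}\qquad\frac{eB\,e^{B/k}}k\le64^{-2/\gamma}.$$
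Let $m\ge1$ be the smallest integer with $64^{-2km/\gamma}\le\xi/2$. Then $64^{km}\le C\xi^{-\gamma/2}$.

*Step 1: interpolation in the exponent.* Interpolate $x\mapsto e^{xu}$ at $0,1,\dots,m-1$, each with multiplicity $k$. The value of the interpolant at $s$ has the form $\sum_{i<k,\,j<m}\lambda_{ij}u^ie^{ju}$, with $\lambda_{ij}$ independent of $u$. By the Hermite remainder formula, its error is at most
$$\frac{B^{km}e^{Bm}m^{km}}{(km)!}\le\Big(\frac{eB\,e^{B/k}}k\Big)^{km}\le\frac\xi2 .$$

To bound the coefficients, let $P_j(x)=\prod_{j'\ne j}(x-j')^k$. The interpolant of a function $F$ is $\sum_jP_j\cdot\mathcal T_j[F/P_j]$, where $\mathcal T_j$ denotes the Taylor polynomial of degree $k-1$ at $j$.

We have $|P_j(s)|\le((m-1)!)^k$. On the circle $|x-j|=1/2$,
$$|1/P_j(x)|\le\frac{2^{km}}{(j!\,(m-1-j)!)^k}.$$
Cauchy's estimates give $|\lambda_{ij}|\le k(2m)^k4^{km}$. Hence $\sum_{i,j}|\lambda_{ij}|\le32^{km}$.

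*Step 2: expansion in $w=\sigma(u)$.* With $X=w/(1-w)$, define
$$\Phi_i(w)=\frac{f_z(X)}{1-w}\sum_{j<m}\lambda_{ij}X^j .$$
By Step 1, $\sum_iu^i(1-w)\Phi_i(w)$ is within $\xi/2$ of $e^{su}f_z(e^u)$.

For complex $|w|<1$ we have $\mathrm{Re}\,X>-1/2$, so $\Phi_i$ is holomorphic and $|f_z(X)|\le2$. On $|w|\le\varrho$,
$$|\Phi_i|\le2\cdot32^{km}(1-\varrho)^{-m}\le M:=2\cdot64^{km}.$$
Its Taylor coefficients $\beta_{il}$ are real and satisfy $|\beta_{il}|\le M\varrho^{-l}$.

Since $(1-w)w^l=y_l(u)$ and $w\le w_*$, truncating at $l<l_0$ adds error at most $CMw_*^{(1-\gamma/4)l_0}$. Take the smallest $l_0$ that makes this at most $\xi/2$. Then
$$\sum_{i,l}|\beta_{il}|\le CM\varrho^{-l_0}\le CM(M/\xi)^{\gamma/3}\le C\xi^{-\gamma}.\qquad\square$$

### A.4 Proof of Lemma 6

Use a separate predictor for each size $1\le q\le K$ and each position $j\in\{0,\dots,q\}$. Order the items of an assortment by label, and encode it by the concatenation $x$ of their features. Use the kernel
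$$\mathcal K(x,x')=\frac1{1-\langle x,x'\rangle/(2K)},\qquad\mathcal K(x,x)\le2 .$$

A logit probability, as a function of the $q$ utilities, is holomorphic and bounded by $1/\cos1<2$ where all $|\mathrm{Im}\,u_i|<1$. A monomial of degree $l$ in the variables $v_i^\top\theta/B$ has norm at most $(2K)^{l/2}$ in the kernel space.

Apply the approximation fact and integrate over $\mu$. We obtain a function $F^*$ with $\|F^*\|\le C\xi^{-C}$ that is uniformly within $\xi$ of the true choice probability.

Start from $F=0$, and forecast $F(x)$. After exploring an assortment of size $q$, update
$$F\leftarrow F-\chi\,(F(x)-Z)\,\mathcal K(x,\cdot),\qquad\chi=\frac1{4\sqrt T},$$
where $Z$ indicates that position $j$ was chosen.

If $e$ is the error of $F(x)$, the conditional expected change in $\|F-F^*\|^2$ is at most $-\chi(e^2-\xi^2)+2\chi^2(e^2+1)$. Summing over updates gives
$$\mathbb E\sum e^2\le8\sqrt T\,\|F^*\|^2+2\xi^2T+\sqrt T .$$
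Take $\xi=T^{-c}$ with $c$ small, and sum over the predictors. $\square$

## References

Agrawal, S., Avadhanula, V., Goyal, V., and Zeevi, A. (2019). MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*, 67.

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18.

Cesa-Bianchi, N., and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chen, E., Chen, X., Jing, W., and Liu, X. (2025). High-dimensional linear bandits under stochastic latent heterogeneity. arXiv:2502.00423.

Chen, X., Han, Y., and Wang, Y. (2021). Adversarial combinatorial bandits with general non-linear reward functions. arXiv:2101.01301.

Chen, X., Wang, Y., and Zhou, Y. (2020). Dynamic assortment optimization with changing contextual information. *JMLR*, 21. arXiv:1810.13069.

Curto, R., and Fialkow, L. (1996). Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS*, 119.

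Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Dong, K., Yang, J., and Ma, T. (2021). Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*.

Foster, D., and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Fox, J., Kim, K., Ryan, S., and Bajari, P. (2012). The random coefficients logit model is identified. *Journal of Econometrics*, 166.

Hao, B., Lattimore, T., and Wang, M. (2020). High-dimensional sparse linear bandits. *NeurIPS*.

Jagabathula, S., Subramanian, L., and Venkataraman, A. (2020). A conditional gradient approach for nonparametric estimation of mixing distributions. *Management Science*, 66.

Kallus, N., and Udell, M. (2020). Dynamic assortment personalization in high dimensions. *Operations Research*, 68.

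Lee, J., and Oh, M. (2024). Nearly minimax optimal regret for multinomial logistic bandit. *NeurIPS*.

McFadden, D., and Train, K. (2000). Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 15.

Shalev-Shwartz, S., Shamir, O., and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Zhang, M., and Luo, H. (2024). Contextual multinomial logit bandits with general value functions. arXiv:2402.08126.

Zhu, Y., Foster, D., Langford, J., and Mineiro, P. (2022). Contextual bandits with large action spaces: Made practical. *ICML*.
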